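# Expanding Sets and Identifiability in Partitioned Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Partitioned Independent Component Analysis (PICA), one observes a linear mixture of independent random vectors. Identifiability rests on theorems of Darmois–Skitovich type, which say that two different mixtures can share a distribution only if certain sources are Gaussian. For vector sources, these theorems assume invertible blocks or an invertible mixing matrix. We treat arbitrary block matrices. For observations with a moment generating function, we give an exact geometric criterion for a linear function of a source to be forced to be Gaussian, apart from one explicit range of Poisson-like tails. The criterion is a convexity condition and cannot be replaced by rank conditions. Already for two independent linear forms, it contains the problem of deciding whether a joint spectral radius is at most one.

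## 1. Introduction

Independent Component Analysis (ICA) recovers independent signals from their linear mixtures. Its identifiability, established by Comon [4], comes from the theorem of Darmois [5] and Skitovich [18]: a source that enters two independent linear forms is Gaussian. The analogous statement for any two mixtures of scalar sources [12, Chapter 10] is the basis of overcomplete ICA [6, 20].

Suppose now that the sources are independent vectors $\mathbf s_1,\dots,\mathbf s_m$, as proposed by Cardoso [3], and that the observation has a second representation of the same kind:
$$\mathbf y=A_1\mathbf s_1+\dots+A_m\mathbf s_m\overset{d}{=}A'_1\mathbf s'_1+\dots+A'_n\mathbf s'_n .$$
Which linear functions of $\mathbf s_i$ must then be Gaussian? The answer decides whether non-Gaussian sources can tell the two mixing matrices apart.

Ghurye and Olkin [9] answered this for two independent forms with invertible coefficients. The extensions to infinite sums [11] and to groups [7] keep that hypothesis. Theis [19] proved identifiability when every block is invertible or zero, and Gutch and Theis [10] proved uniqueness of irreducible sources for invertible mixing. A separate line of work replaces independence by zero patterns in a cumulant tensor [15, 16]. Garrote-López and Stephenson [8] bring the two lines together in the PICA model. They observe that a nonzero singular block may leave a source partly Gaussian and partly unconstrained, and they point to rank restrictions on the blocks. Which part is Gaussian is left undetermined.

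This article has two aims. The first is to determine that part for arbitrary blocks. Our main result, Theorem 2.1, does so in terms of finite configurations of vectors that we call *expanding sets*. Corollary 2.1 then characterizes the pairs of mixing matrices that can be confused. The second aim is to show that the criterion cannot be made algebraic. Ranks suffice when the mixing matrix is invertible (Corollary 2.2), but in general the answer depends on a joint spectral radius (Theorem 5.1).

The results have two limitations. As in the cumulant approach of [8], we assume that $\mathbf y$ has a moment generating function near the origin. Also, our general conclusion is that a cumulant generating function is entire. This gives Gaussianity unless the tails lie in the range of Definition 2.3. We remove that exception in Proposition 5.1 for a class containing the classical two-form cases, but not for all matrices.

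Several ideas are borrowed. Eliminating sources by differentiation is the classical method of [12]. Studying factors of a distribution through singularities and zeros, and absorbing signed terms into a Gaussian factor, follow Linnik and Ostrovskii [13]. Proposition 2.1 is modelled on the norms of Rota and Strang [17].

Section 2 introduces the model and states the main theorem. Section 3 proves the Gaussian half, and Section 4 constructs the non-Gaussian sources. Section 5 treats two independent forms.

## 2. Partitioned Independent Component Analysis

In this section we set up the problem, define the two dual objects that solve it, and state the main theorem.

### 2.1. The PICA model

Only the vectors $\mathbf x_i=A_i\mathbf s_i$ and $\mathbf x'_j=A'_j\mathbf s'_j$ affect the observation. We therefore fix arbitrary subspaces $L_1,\dots,L_m$ and $L'_1,\dots,L'_n$ of $\mathbb R^d$, with $m,n\ge1$, which play the role of the column spaces of the blocks.

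A *solution* consists of independent random vectors $\mathbf x_i\in L_i$ and independent random vectors $\mathbf x'_j\in L'_j$ such that
$$\mathbf x_1+\dots+\mathbf x_m\overset{d}{=}\mathbf x'_1+\dots+\mathbf x'_n, \tag{1}$$
where the sum has a finite moment generating function near $0$. Each summand then has one too. Constants count as Gaussian.

For existence statements we use the following condition.

**(G)** There are positive semidefinite matrices $\Sigma_i$ with range $L_i$ and $\Sigma'_j$ with range $L'_j$ such that $\sum_i\Sigma_i=\sum_j\Sigma'_j$.

Taking covariances shows that (G) holds as soon as some solution has nondegenerate sources. In particular, it holds under the usual normalization $AA^T=A'A'^T$.

**Example 2.1.** Let $\xi_1,\xi_2$ be independent standard exponential variables and let $\eta=\min(\xi_1,\xi_2)$. By lack of memory, $\mathbf s_1=(\eta,0)^T$ and $\mathbf s_2=(\xi_1-\eta,\xi_2-\eta)^T$ are independent. So are the forms
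$$\mathbf s_1+\begin{pmatrix}1&0\\0&0\end{pmatrix}\mathbf s_2=\begin{pmatrix}\xi_1\\0\end{pmatrix},\qquad \mathbf s_1+\begin{pmatrix}0&1\\0&0\end{pmatrix}\mathbf s_2=\begin{pmatrix}\xi_2\\0\end{pmatrix}.$$
Both coefficients of $\mathbf s_1$ are the identity, yet $\mathbf s_1$ is not Gaussian. Thus the answer for one source depends on the blocks of the others. In particular, [8, Theorem 5.1] needs a hypothesis on the remaining coefficients, as in [9].

### 2.2. Expanding sets and gauges

Call a vector *free* if it lies in some $L'_j$. For $v\ne0$, put $I(v)=\{i: v\in L_i\}$. We write $\operatorname{aconv}$ for the absolutely convex hull.

**Definition 2.1.** A finite set $W\subset\mathbb R^d\setminus\{0\}$ is *expanding* if every $v\in W$ that is not free can be written as
$$v=\sum_k c_kw_k,\qquad \sum_k|c_k|<1,\qquad w_k\in W\cap\bigcup_{i\in I(v)}L_i . \tag{2}$$
Let $E_i$ be the span of the vectors of $L_i$ that belong to some expanding set.

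**Remark 2.1.** It is enough to have (2) modulo the span of the free vectors in $\bigcup_{i\in I(v)}L_i$. Indeed, we may adjoin to $W$ large multiples of the free vectors that are needed, which makes their coefficients arbitrarily small.

**Lemma 2.1.** *There is one expanding set $W$ with $E_i=\operatorname{span}(W\cap L_i)$ for all $i$. If a nonzero $v\in L_i$ is free or lies in $\sum_{k\in I(v)}E_k$, then $v\in E_i$.*

*Proof.* A finite union of expanding sets is expanding, which gives the first claim. For the second, this $W$ remains expanding after we adjoin a sufficiently small multiple of $v$. ∎

The obstruction to expansion is a family of seminorms.

**Definition 2.2.** Let $N_i\subseteq L_i$ be subspaces. A *gauge* on $(N_i)$ is a family of seminorms $p_i$ on $N_i$ such that, for every $i$ and every nonzero $v\in N_i$:

- (a) $p_i(v)=0$ if $v$ is free;
- (b) $p_i(v)\le\sum_{k\in I(v)}p_k(w_k)$ whenever $v=\sum_{k\in I(v)}w_k$ with $w_k\in N_k$.

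**Proposition 2.1.** *The family $(E_i)$ carries no nonzero gauge. If $(N_i)$ carries no nonzero gauge, then $N_i\subseteq E_i$ for all $i$.*

*Proof.* Let $p$ be a gauge on $(E_i)$ and take $W$ from Lemma 2.1. Let $\mu$ be the largest value of $p_i(w)$ over all $i$ and $w\in W\cap L_i$. If $\mu>0$, a maximizer is not free, and (b) with (2) gives $\mu<\mu$. Hence $p=0$.

For the second claim, let $G_i^0$ be a basis of $N_i$. Let $G_i^{r+1}$ consist of $0$ and the nonzero $v\in N_i$ that are free or lie in $\operatorname{aconv}\bigcup_{k\in I(v)}G_k^r$. Then $\operatorname{aconv}G_i^r\subseteq G_i^{r+1}$, so $G_i=\bigcup_rG_i^r$ is absolutely convex and absorbing in $N_i$.

The Minkowski functionals $p_i$ of the sets $G_i$ satisfy (a). If $v=\sum w_k$ as in (b) and $\sum p_k(w_k)<1$, then $v\in\operatorname{aconv}\bigcup_{k\in I(v)}G_k^r$ for some $r$, so $p_i(v)\le1$. By homogeneity, (b) holds. Thus $p$ is a gauge, so $p=0$ and $G_i=N_i$.

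Choose $r\ge1$ with $2G_i^0\subseteq G_i^r$ for all $i$. Put $F_0=\bigcup_iG_i^0$ and $F_r=2F_0$. Working downwards, choose finite sets $F_j\subseteq\bigcup_iG_i^j\setminus\{0\}$ for $0<j<r$ so that, for all $0\le j<r$, each non-free $v\in F_{j+1}$ lies in
$$\operatorname{aconv}\Big(F_j\cap\bigcup_{k\in I(v)}L_k\Big).$$
Let $\theta=2^{-1/r}$. Since $\theta^rF_r=F_0$, the set $\bigcup_{j=1}^r\theta^jF_j$ contains $F_0$ and satisfies (2) with $\sum|c_k|\le\theta$. ∎

In particular, every gauge on $(L_i)$ vanishes on $(E_i)$, and $E_i=L_i$ for all $i$ exactly when $(L_i)$ carries no nonzero gauge.

**Example 2.2.** Let $L_1,L_2,L_3$ be the coordinate planes of $\mathbb R^3$. Let the $L'_j$ be the lines through $e_1-e_2$, $e_2-e_3$ and $e_3-\lambda e_1$. If $|\lambda|>1$, choose $\theta\in(0,1)$ with $|\lambda|\theta^2>1$. By Remark 2.1, the vectors $e_1,\theta e_2,\theta^2e_3$ belong to an expanding set, so $E_i=L_i$. If $\lambda=\pm1$, the seminorms $|v_1+v_2|$, $|v_2+v_3|$ and $|v_1+\lambda v_3|$ on the corresponding planes form a gauge, and each $E_i$ is a line.

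### 2.3. Identifiability of PICA

**Definition 2.3.** A real random variable $X$ is *Poisson-like* if $\mathbb Ee^{\lambda|X|}<\infty$ for every $\lambda$, while $\mathbb E\exp(|X|^{1+\delta})=\infty$ for every $\delta>0$.

Bounded, sub-Gaussian, Laplace, logistic and gamma variables are not Poisson-like.

**Theorem 2.1.** *Let $L_1,\dots,L_m,L'_1,\dots,L'_n$ be arbitrary subspaces of $\mathbb R^d$.*

1. *If $\sigma\perp E_i$, then in every solution the cumulant generating function of $\langle\sigma,\mathbf x_i\rangle$ is entire. In particular, $\langle\sigma,\mathbf x_i\rangle$ is Gaussian unless it is Poisson-like.*
2. *If* (G) *holds, there is a solution with the following property for all $i$ and $\sigma$. If $\sigma\perp E_i$, then $\langle\sigma,\mathbf x_i\rangle$ is Gaussian. Otherwise it has an infinite exponential moment, so it is neither Gaussian nor Poisson-like.*

We postpone the proof to the end of Section 4 and first give two consequences. Call a source with values in $L$ *regular* if none of its linear functions $\langle\sigma,\cdot\rangle$, with $0\ne\sigma\in L$, is Gaussian or Poisson-like.

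**Corollary 2.1.** *Equation* (1) *has a solution with regular sources on both sides if and only if the following hold:*

1. *condition* (G) *is satisfied;*
2. *$(L_i)$ carries no nonzero gauge;*
3. *$(L'_j)$ carries no nonzero gauge, with the roles of the two sides exchanged.*

*Proof.* Regular sources are nondegenerate, which gives (G). By Theorem 2.1(1) they also force $E_i=L_i$, and likewise on the other side. Proposition 2.1 then excludes gauges.

Conversely, apply Theorem 2.1(2) to each side and add independent copies of the two solutions. Every nonzero linear function of every source then has an infinite exponential moment. ∎

**Corollary 2.2.** *If $L_i\cap L_k=0$ for $i\ne k$, as happens when $A$ is invertible, then $E_i=\sum_j(L_i\cap L'_j)$.*

*Proof.* The right side lies in $E_i$ by Lemma 2.1. Since $I(v)=\{i\}$ for nonzero $v\in L_i$, the distances to these subspaces form a gauge on $(L_i)$. This gives the other inclusion. ∎

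## 3. Cumulant Generating Functions

In this section we show that linear functions orthogonal to $E_i$ have entire cumulant generating functions. We first rule out singularities of the moment generating function, and then zeros.

### 3.1. Basic properties

Fix a solution. Let $M_i(t)=\mathbb Ee^{\langle t,\mathbf x_i\rangle}$ and $K_i=\log M_i$, and let $D_i\subseteq\mathbb R^d$ be the interior of the set where $M_i$ is finite. The set $D_i$ is convex and contains $0$. The function $K_i$ is convex and real analytic on $D_i$, and $M_i$ is holomorphic on the tube $\Omega_i=\{t\in\mathbb C^d:\operatorname{Re}t\in D_i\}$. For nonempty $I\subseteq[m]$, write
$$K_I=\sum_{i\in I}K_i,\qquad M_I=\prod_{i\in I}M_i,\qquad D_I=\bigcap_{i\in I}D_i,\qquad \Omega_I=\bigcap_{i\in I}\Omega_i .$$

We use Landau's theorem [21, Chapter II, §5] in the following form. If $\mathbb Ee^{\lambda X}$ is finite for $0\le\lambda<1$ and continues analytically to a neighbourhood of $\lambda=1$, then it is finite for some $\lambda>1$.

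Let $\mathcal U(I)$ be the list of all the $L'_j$ together with the $L_k$ for $k\notin I$.

**Lemma 3.1.** *Choose a vector $a_U\perp U$ for each $U\in\mathcal U(I)$. Then*
$$\Big(\prod_{U\in\mathcal U(I)}\partial_{a_U}\Big)\log M_I=0 \tag{3}$$
*as an identity of meromorphic functions on $\Omega_I$.*

*Proof.* Near $0$, equation (1) writes $K_I$ as a signed sum of cumulant generating functions of vectors with values in the subspaces $U\in\mathcal U(I)$. The term belonging to $U$ is killed by $\partial_{a_U}$. The identity extends to $\Omega_I$ by analytic continuation. ∎

Subtracting an independent copy of each source turns a solution into a symmetric solution and replaces $M_i(t)$ by $M_i(t)M_i(-t)$. It therefore suffices to prove the next two propositions for symmetric solutions, and we assume symmetry in their proofs.

### 3.2. Domains of convergence

**Proposition 3.1.** *If $\sigma\perp E_i$, then $\langle\sigma,\mathbf x_i\rangle$ has all exponential moments.*

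*Proof.* Let $T_i$ be the subspace of all $\sigma$ for which $\langle\sigma,\mathbf x_i\rangle$ has all exponential moments, and let $N_i=T_i^\perp\subseteq L_i$. By Proposition 2.1, it is enough to show that $(N_i)$ carries no nonzero gauge.

By convexity, $D_i+T_i=D_i$. The set $D_i\cap N_i$ is symmetric, convex and contains no line, so it is bounded. Hence $h_i(w)=\sup_{t\in D_i}\langle t,w\rangle$ is a norm on $N_i$, and
$$D_i=\{t:\langle t,w\rangle<h_i(w)\text{ for all nonzero }w\in N_i\}. \tag{4}$$
Choose $\varepsilon>0$ with $h_i(w)\ge2\varepsilon|w|$ for all $i$ and $w\in N_i$, where $|\cdot|$ is the Euclidean norm.

Suppose that $p$ is a nonzero gauge. Let $r>0$ be the largest number such that
$$rp_k(w)+\varepsilon|w|\le h_k(w)\qquad\text{for all }k\text{ and }w\in N_k. \tag{5}$$
By compactness, equality holds for some index $i$ and some unit vector $v\in N_i$. Then $p_i(v)>0$, so $v$ is not free. Put $I=I(v)$.

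On $\sum_{k\in I}N_k$, consider the seminorm
$$P(w)=\inf\Big\{\sum_{k\in I}p_k(w_k): w=\sum_{k\in I}w_k,\ w_k\in N_k\Big\}.$$
It satisfies $P\le p_k$ on $N_k$, and $P(v)=p_i(v)$ by (b). The Hahn–Banach theorem gives $t_0\in\mathbb R^d$ with $\langle t_0,v\rangle=p_i(v)$ and $|\langle t_0,\cdot\rangle|\le p_k$ on $N_k$ for every $k\in I$.

By (4) and (5), the open ball $B$ with centre $rt_0$ and radius $\varepsilon$ lies in $D_I$. Its boundary point $t^*=rt_0+\varepsilon v$ satisfies $\langle t^*,v\rangle=h_i(v)$, so $t^*\notin D_i$.

No $U\in\mathcal U(I)$ contains $v$, so we can choose $a_U\perp U$ with $\langle a_U,v\rangle>0$. For a sublist $J$ of $\mathcal U(I)$, put $a_J=\sum_{U\in J}a_U$. After scaling all the $a_U$ by a small positive number, we have $t^*-a_J\in B$ for every nonempty $J$.

For $\lambda<1$ close to $1$, all the points $\lambda t^*-a_J$ lie in the convex set $D_I$. This includes $J=\emptyset$, because $0\in D_I$ and $t^*\in\overline{D_I}$. Integrating (3) over the parallelepiped with these vertices gives
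$$K_I(\lambda t^*)=\sum_{J\ne\emptyset}(-1)^{|J|+1}K_I(\lambda t^*-a_J).$$
The right side is analytic at $\lambda=1$. By Landau's theorem, $M_I(\lambda t^*)$ is finite for some $\lambda>1$, and hence so is $M_i(\lambda t^*)$. Since $0\in D_i$, convexity gives $t^*\in D_i$, a contradiction. ∎

### 3.3. Zeros

Let $Y$ be an irreducible analytic hypersurface in a convex open set $\Omega\subseteq\mathbb C^d$. Its *normal* at a regular point is the complex gradient of a local defining function. We say that $Y$ is a *cylinder over* a subspace $U\subseteq\mathbb R^d$ if all its normals lie in the complexification $U_{\mathbb C}$. A cylinder over both $U$ and $U'$ is a cylinder over $U\cap U'$.

If $Y$ is a cylinder over $U$, then
$$\big(y+(U^\perp)_{\mathbb C}\big)\cap\Omega\subseteq Y\qquad\text{for every }y\in Y. \tag{6}$$
Indeed, the constant vector fields in $(U^\perp)_{\mathbb C}$ are tangent to the regular part of $Y$. For regular $y$, the set $Y$ therefore contains an open piece of the convex set in (6), and so all of it. Singular points are limits of regular points.

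**Proposition 3.2.** *If $\sigma\perp E_i$, then $M_i(z\sigma)\ne0$ for all $z\in\mathbb C$.*

*Proof.* By Proposition 3.1, the line $\mathbb C\sigma$ lies in $\Omega_i$. Suppose that $M_i(z\sigma)=0$, and let $Y$ be an irreducible component through $z\sigma$ of the zero set of $M_i$ in $\Omega_i$. Since $M_i$ is invariant under translation by $(L_i^\perp)_{\mathbb C}$, the hypersurface $Y$ is a cylinder over $L_i$.

It is not a cylinder over any $L'_j$. Otherwise it would be a cylinder over $L_i\cap L'_j\subseteq E_i$, and (6) would give $0\in Y$, whereas $M_i(0)=1$.

Let $I$ be the set of all $k$ such that $Y$ is a cylinder over $L_k$, and let $S=\bigcap_{k\in I}L_k$. Then $i\in I$, and $Y$ is a cylinder over $S$ but over no member of $\mathcal U(I)$.

We first show that $Y$ meets $\Omega_I$. A nonzero $v\in S\cap\sum_{k\in I}E_k$ has $I\subseteq I(v)$. By Lemma 2.1 it lies in $E_i$, so $\langle\sigma,v\rangle=0$. Hence there is $t\in\mathbb R^d$ with $t-\sigma\perp S$ and $t\perp E_k$ for all $k\in I$. Proposition 3.1 gives $zt\in\Omega_I$, and (6) gives $zt\in Y$.

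The regular part of $Y$ is connected. For each $U\in\mathcal U(I)$, the points with normal in $U_{\mathbb C}$ form a proper analytic subset of it. We can therefore choose a regular point $y$ of $Y$ in $\Omega_I$ whose normal $\nu$ lies in no such $U_{\mathbb C}$, and at which the zero set of $M_I$ is smooth.

Near $y$, write $M_I=f^eg$ with $e\ge1$, $f(y)=0$, $\nabla f(y)=\nu$ and $g(y)\ne0$. Choose $a_U\perp U$ with $\partial_{a_U}f(y)\ne0$, and let $N\ge1$ be the length of $\mathcal U(I)$. The left side of (3) equals
$$e(-1)^{N-1}(N-1)!\,\frac{\prod_U\partial_{a_U}f}{f^N}$$
plus terms with poles of lower order along $Y$. It is not identically zero, which contradicts Lemma 3.1. ∎

**Remark 3.1.** Suppose that $\mathbf y$ has all exponential moments. Then every component $Y$ as above is also a component of the zero set of the moment generating function of some $\mathbf x'_j$. So $Y$ is a cylinder over $L_i\cap L'_j$, and the conclusion of Theorem 2.1(1) holds for all $\sigma\perp\sum_j(L_i\cap L'_j)$. The additional directions in $E_i$ are thus a feature of exponential tails.

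## 4. Non-Gaussian Sources

In this section we turn an expanding set into a solution. Each relation (2) becomes a cancellation among the cumulant generating functions of the sources whose subspaces contain $v$. We abbreviate cumulant generating function to *cgf*, always understood near the origin.

### 4.1. A family of bivariate sources

**Lemma 4.1.** *Let $f$ be an even entire function that is real on $\mathbb R$ and positive on $[-1,1]$, with $f(0)=1$ and $|f(z)|\le Ce^{|z|^2}$. For all large $\tau$,*
$$\frac{f(z)}{1-z^2}\,e^{\tau z^2/2}$$
*is the moment generating function of a probability density.*

*Proof.* Put $b=f(1)>0$ and write $f(z)/(1-z^2)=b/(1-z^2)+Q(z)$. The function $Q$ is entire and $|Q(z)|\le C'e^{|z|^2}$. Recall that $1/(1-z^2)$ is the moment generating function of the Laplace density $e^{-|x|}/2$.

Let $\tau\ge4$, let $\gamma_\tau$ be the $\mathcal N(0,\tau)$ density, and let $g$ be the integrable function obtained by Fourier inversion of the given expression on the imaginary axis. In the term containing $Q$, we move the contour to $\operatorname{Re}z=u$. This gives
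$$\frac{g(\tau u)}{\gamma_\tau(\tau u)}=bJ_\tau(u)+Q_\tau(u),$$
where, with $Z$ standard normal,
$$J_\tau(u)=\frac12\int_{\mathbb R} e^{-|x|+ux-x^2/(2\tau)}\,dx,\qquad Q_\tau(u)=\mathbb E\,Q\big(u+\mathrm iZ/\sqrt\tau\big).$$
The function $Q_\tau$ is real, satisfies $|Q_\tau(u)|\le C''e^{u^2}$ uniformly in $\tau\ge4$, and tends to $Q$ locally uniformly as $\tau\to\infty$.

For $|u|\ge1$ we have $J_\tau(u)\ge J_4(u)\ge ce^{2(|u|-1)^2}$ with $c>0$. Hence there is $u_0$ such that $bJ_\tau+Q_\tau>0$ for $|u|\ge u_0$ and all $\tau\ge4$.

As $\tau\to\infty$, the continuous functions $bJ_\tau+Q$ increase to $f(u)/(1-u^2)$ for $|u|<1$, and to $+\infty$ otherwise. Let $\delta=\min_{[-1,1]}f>0$. By compactness, $bJ_\tau+Q>\delta/2$ on $[-u_0,u_0]$ for large $\tau$. Therefore $g>0$ for large $\tau$, and $\int g=f(0)=1$. ∎

Put
$$\ell(z)=-\log(1-z^2),\qquad \Lambda(z)=\log\frac{1+z}{1-z}.$$

**Lemma 4.2.** *Let $\alpha>0$.*

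1. *If $0\le\beta\le\alpha$, then $\alpha z\Lambda(z)-\beta\ell(z)$ is a cgf.*
2. *If $|c|<\alpha$ and $\tau$ is large, then*
$$\Psi_{\alpha,c}(z,\zeta)=(\alpha z-c\zeta)\Lambda(z)+\ell(\zeta)+\tau\zeta^2/2$$
*is the cgf of a random vector in $\mathbb R^2$.*

*Proof.* Differentiating twice verifies that
$$(1-z)\log(1-z)+z=\int_0^\infty(e^{zx}-1-zx)\,\frac{e^{-x}}{x^2}\,dx .$$
So $\alpha(1-z)\log(1-z)$ is the cgf of an infinitely divisible variable $T$. The function $(\alpha-\beta)\ell$ is zero or the cgf of a difference of two gamma variables. Part 1 now follows from
$$z\Lambda(z)=\ell(z)+(1-z)\log(1-z)+(1+z)\log(1+z).$$

For part 2, let $G$ be a gamma variable with shape $\alpha$ and rate $1$, independent of $T$. We have $\mathbb E[e^{zG}G^{-\zeta}]=(1-z)^{\zeta-\alpha}\,\Gamma(\alpha-\zeta)/\Gamma(\alpha)$. Hence the pair $(G+T,-\log G)$ has cgf
$$(\zeta-\alpha z)\log(1-z)+\log\frac{\Gamma(\alpha-\zeta)}{\Gamma(\alpha)} . \tag{7}$$
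Subtract an independent copy of this pair and multiply the second coordinate by $c$. The result has cgf $(\alpha z-c\zeta)\Lambda(z)-\log f(\zeta)$, where
$$f(\zeta)=\frac{\Gamma(\alpha)^2}{\Gamma(\alpha-c\zeta)\,\Gamma(\alpha+c\zeta)} .$$
This function is even and entire of order at most one. It is positive on $[-1,1]$ because $|c|<\alpha$. By Lemma 4.1, $\log f(\zeta)+\ell(\zeta)+\tau\zeta^2/2$ is a cgf for large $\tau$. Adding an independent variable with this cgf to the second coordinate gives $\Psi_{\alpha,c}$. ∎

The next example shows the cancellation in its simplest form. It also explains why (2) may combine vectors from different subspaces through $v$.

**Example 4.1.** In $\mathbb R^3$, let the $L'_j$ be the coordinate axes, let $v=(1,1,1)^T$ and let $L_i=\operatorname{span}(v,e_i)$. Take independent copies of $G$ and $T$ with $\alpha=1/3$, and set
$$\mathbf x_i=(G_i+T_i)v-(\log G_i)e_i .$$
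In (7) we have $z=t_1+t_2+t_3$ and $\zeta=t_i$. The terms $(t_i-z/3)\log(1-z)$ add up to zero, so $\mathbf x_1+\mathbf x_2+\mathbf x_3$ has independent coordinates. The free vectors of $L_i$ span only $\mathbb Re_i$, yet $\mathbf x_i$ is non-Gaussian modulo this line.

### 4.2. Proof of the main theorem

*Proof of Theorem 2.1.* (1) By Propositions 3.1 and 3.2, the moment generating function of $X=\langle\sigma,\mathbf x_i\rangle$ is entire and has no zeros. Its logarithm is therefore entire.

If $X$ is not Poisson-like, then $\mathbb E\exp(|X|^{1+\delta})<\infty$ for some $\delta>0$. Since $|zX|\le|X|^{1+\delta}+|z|^{1+1/\delta}$, the moment generating function has finite order. By Hadamard's factorization theorem, the cgf is a polynomial. By Marcinkiewicz's theorem [14], a polynomial cgf has degree at most two, so $X$ is Gaussian.

(2) Take $W$ from Lemma 2.1. For each non-free $v\in W$, fix a representation (2). For each of its terms, fix an index $i_k$ with $v,w_k\in L_{i_k}$ and a number $\gamma_k>|c_k|$, in such a way that $\kappa_v=1-\sum_k\gamma_k$ is positive. Let $N$ be a large number, specified below. We build each $\mathbf x_i$ as a sum of independent vectors of three kinds.

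- For each $i$ and each $w\in W\cap L_i$, source $i$ receives a summand with cgf $\ell(\langle w,t\rangle)$.
- For each non-free $v\in W$ and each $k$, source $i_k$ receives a summand with cgf $\Psi_{N\gamma_k,Nc_k}(\langle v,t\rangle,\langle w_k,t\rangle)$.
- Let $\beta_w$ count the terms $\ell(\langle w,t\rangle)$ introduced in the first two steps. It does not depend on $N$, so we may assume $N\kappa_v\ge\beta_v$ for every non-free $v\in W$. For each such $v$, one source with index in $I(v)$ receives a summand with cgf $N\kappa_vz\Lambda(z)-\beta_v\ell(z)$, where $z=\langle v,t\rangle$.

These vectors exist by Lemma 4.2, and those given to source $i$ take values in $E_i$.

Fix a non-free $v\in W$ and put $z=\langle v,t\rangle$. By (2),
$$\sum_k\big(N\gamma_kz-Nc_k\langle w_k,t\rangle\big)\Lambda(z)=-N\kappa_v\,z\Lambda(z).$$
The summand of the third kind cancels this term, and it also cancels the terms $\ell(\langle v,t\rangle)$. The sum of all the cgfs is therefore
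$$\sum_{w\in W\text{ free}}\beta_w\,\ell(\langle w,t\rangle)+\frac12\sum_it^TC_it,$$
where $C_i$ collects the quadratic terms of source $i$ and has range contained in $L_i$.

Take $\Sigma_i,\Sigma'_j$ from (G), and choose $R$ so large that every $R\Sigma_i-C_i$ is positive semidefinite. Add to source $i$ an independent centred Gaussian vector with this covariance. The cgf of $\sum_i\mathbf x_i$ becomes
$$\sum_{w\in W\text{ free}}\beta_w\,\ell(\langle w,t\rangle)+\frac R2\sum_jt^T\Sigma'_jt .$$
Each term is the cgf of a vector with values in some $L'_j$. Grouping the terms defines the $\mathbf x'_j$, and (1) holds.

If $\sigma\perp E_i$, only the last Gaussian summand contributes to $\langle\sigma,\mathbf x_i\rangle$. Otherwise $\langle\sigma,w\rangle\ne0$ for some $w\in W\cap L_i$. Then $\langle\sigma,\mathbf x_i\rangle$ has a nondegenerate independent Laplace summand, and hence an infinite exponential moment. ∎

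## 5. Two Independent Linear Forms

In this section we return to the setting of Darmois and Skitovich. The ambient space is $V\oplus V$, with $L'_1=V\oplus0$ and $L'_2=0\oplus V$. Equation (1) then says that the two halves $\sum_i A_i\mathbf s_i$ and $\sum_i B_i\mathbf s_i$ of the observation are independent.

We begin with a condition, valid for any subspaces $L'_j$, that removes the Poisson-like alternative.

**Proposition 5.1.** *Let $\sigma\perp E_i$. Suppose that there are $a,b\in\mathbb R^d$ such that:*

1. *$a-\sigma$ and $b-\sigma$ are orthogonal to $L_i$;*
2. *each $L'_j$ is orthogonal to $a$ or to $b$;*
3. *for each $k$, either $a\perp L_k$ or $b\perp E_k$.*

*Then $\langle\sigma,\mathbf x_i\rangle$ is Gaussian in every solution.*

*Proof.* Let $I=\{k:b\perp E_k\}$, which contains $i$. As in Lemma 3.1, $\partial_a\partial_bK_I=0$ on $D_I$. By Proposition 3.1, $D_I$ contains the line $\mathbb Rb$, so $\partial_a^2K_I$ is constant on that line. Since every $K_k$ is convex,
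$$\frac{d^2}{dz^2}K_i(z\sigma)=\partial_a^2K_i(zb)\le\partial_a^2K_I(0)\qquad(z\in\mathbb R).$$
Thus $\langle\sigma,\mathbf x_i\rangle$ is sub-Gaussian, and Theorem 2.1(1) shows that it is Gaussian. ∎

For instance, suppose that every $A_k$ and $B_k$ is invertible or zero. Take the Euclidean norm on those $L_k$ for which both are invertible, and zero on the others. This is a gauge, so $E_k=0$ for the former sources. Proposition 5.1, with $a\in L'_1$ and $b\in L'_2$, then recovers the conclusion of [9] under our moment assumption.

For singular blocks the answer can be much more complicated. The *joint spectral radius* of a finite set $\mathcal P=\{P_1,\dots,P_r\}$ of real $q\times q$ matrices is
$$\rho(\mathcal P)=\lim_{N\to\infty}\ \max_{k_1,\dots,k_N}\|P_{k_N}\cdots P_{k_1}\|^{1/N}.$$
We use two known facts. If $\eta>\rho(\mathcal P)$, there is a norm on $\mathbb R^q$ in which $\|P_k\|\le\eta$ for all $k$ [17]. If $\rho(\mathcal P)>1$, some product of the $P_k$ has an eigenvalue of modulus greater than one [1].

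We associate two forms to $\mathcal P$. Take *vertices* $0$ and $k^+,k^-,k^\circ$ for $1\le k\le r$. Let $V$ be the direct sum of one copy of $\mathbb R^q$ for each vertex $u$, with inclusions $\iota_u$. For $z\in\mathbb R^q$, write $z[u]=(\iota_uz,\iota_uz)\in V\oplus V$. There are two kinds of *links* $e$, each with a map $J_e:\mathbb R^q\to V$:

- a *wire* $e=\{0,u\}$ for each $u\ne0$, with $J_e=\iota_0-\iota_u$;
- a *gate* $e=\{k^+,k^-,k^\circ\}$ for each $k$, with $J_e=\iota_{k^+}+\iota_{k^-}-2\iota_{k^\circ}P_k$.

Put $F_e=\operatorname{im}J_e\oplus\operatorname{im}J_e$, which is spanned by free vectors. There is one source for each link $e$, one for each vertex $u$, and a distinguished source $\mathbf x_*$. Their subspaces are
$$L_e=F_e+\sum_{u\in e}\mathbb R^q[u],\qquad L_u=\{(\iota_uz,-\iota_uz):z\in\mathbb R^q\},\qquad L_*=\mathbb R^q[0].$$
The distinguished source enters both forms through the same injective matrix $\iota_0$.

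Condition (G) holds. To see this, give each link independent summands $z_u[u]$ for $u\in e$, together with $(J_ez',0)$ and $(0,J_ez'')$, where $z_u,z',z''$ are standard Gaussian. Let $\mathbf x_*=z[0]$ with $z$ standard Gaussian. The cross-covariance of the two forms is then block diagonal, with a positive multiple of the identity at each vertex. An isotropic Gaussian on each $L_u$ cancels it.

**Theorem 5.1.** *The source $\mathbf x_*$ is Gaussian in every solution if and only if $\rho(\mathcal P)\le1$.*

*Proof.* Suppose first that $\rho(\mathcal P)\le1$. Take $W$ from Lemma 2.1, and let $\theta<1$ bound the sums $\sum|c_k|$ in (2). Choose $\eta>1$ with $\eta\theta<1$, and a norm with $\|P_k\|\le\eta$ for all $k$.

On $L_*$ and each $L_u$, use the norm $\|z\|$. For $(x,x')\in L_e$, define
$$p_e(x,x')=\begin{cases}\|x_0+x_u\|&\text{for a wire},\\ \max\big(\|P_k(x_{k^+}+x_{k^-})+x_{k^\circ}\|,\ \|x_{k^+}-x_{k^-}\|\big)&\text{for a gate}.\end{cases}$$
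The kernel of $p_e$ is $F_e$, which contains all the free vectors of $L_e$. For $u\in e$ we have
$$\|z\|\le p_e(z[u])\le\eta\|z\| . \tag{8}$$
No nonzero vector of $\operatorname{im}J_e$ is supported on a single vertex. Since $x-x'\in\operatorname{im}J_e$, a vector of $L_e$ supported on one vertex $u$ must have the form $z[u]$.

Let $\mu$ be the largest value of $p_i(w)$ over all sources $i$ and $w\in W\cap L_i$. Suppose that $\mu=p_i(v)>0$. Then $v$ is not free, and grouping the terms of (2) gives
$$v=\sum_{j\in I(v)}w_j,\qquad w_j\in L_j,\qquad \sum_jp_j(w_j)\le\theta\mu .$$
If $I(v)=\{i\}$, this gives $\mu\le\theta\mu$, which is impossible.

Otherwise $v=z[u]$ for some vertex $u$, because the supports of two different sources share at most one vertex. The set $I(v)$ consists of the links through $u$, together with $*$ if $u=0$. These sources share no other vertex. Hence each $w_j$ is supported on $u$, and $w_j=z_j[u]$. By (8),
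$$\mu\le\eta\|z\|\le\eta\sum_j\|z_j\|\le\eta\theta\mu,$$
which is again impossible. Thus $\mu=0$, so $E_e\subseteq F_e$ and $E_u=E_*=0$.

Given $\zeta\in\mathbb R^q$, apply Proposition 5.1 with $\sigma=a=(\iota_0\zeta,0)$ and $b=(0,\sum_u\iota_u\zeta)$. The vector $a$ is orthogonal to $L_e$ for every gate, and $b$ is orthogonal to $F_e$ for every wire. So every linear function of $\mathbf x_*$ is Gaussian, and $\mathbf x_*$ is Gaussian.

Suppose now that $\rho(\mathcal P)>1$. Some product $P=P_{k_N}\cdots P_{k_1}$ has a nonzero real invariant subspace on which all its eigenvalues have modulus greater than one. Let $Z_0$ be a basis of this subspace. After replacing $P$ by a power, we may assume that $Z_0\subseteq\frac12\operatorname{aconv}(PZ_0)$.

Put $\theta=2^{-1/N}$ and $Z_j=\theta P_{k_j}Z_{j-1}$ for $0<j<N$, and let $Z=\bigcup_{j<N}Z_j$. Each $z\in Z$ then lies in $\theta\operatorname{aconv}(P_kZ)$ for some $k$. With $\varepsilon=\theta^{1/3}$, consider the nonzero vectors among
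$$z[0],\qquad \varepsilon z[k^\pm],\qquad \varepsilon^2(P_kz)[k^\circ]\qquad(z\in Z,\ 1\le k\le r).$$
Modulo $F_e$, a wire gives $z[u]\equiv z[0]$, and a gate gives $(P_kz)[k^\circ]\equiv\frac12(z[k^+]+z[k^-])$.

We express vectors of the second type by those of the first, using the wire $\{0,k^\pm\}$. We express the third type by the second, using the gate, and the first type by the third, using a wire $\{0,k^\circ\}$. In each case the absolute values of the coefficients sum to at most $\varepsilon$. By Remark 2.1, all these vectors belong to an expanding set. Hence $E_*\ne0$, and Theorem 2.1(2) gives a solution in which $\mathbf x_*$ is not Gaussian. ∎

**Example 5.1.** Take $q=r=1$. For $P_1=\sqrt2-1$ the source $\mathbf x_*$ must be Gaussian, and for $P_1=-\sqrt2-1$ it need not be. The two systems of coefficient matrices are Galois conjugate. They satisfy the same polynomial equations over $\mathbb Q$, and in particular the same rank conditions.

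**Corollary 5.1.** *There is no algorithm for the following problem. Given rational matrices $A_i,B_i$, decide whether independence of $\sum_iA_i\mathbf s_i$ and $\sum_iB_i\mathbf s_i$ forces $\mathbf s_1$ to be Gaussian, for independent sources with moment generating functions near $0$. This remains true when $A_1=B_1$ is injective and a nondegenerate Gaussian solution exists.*

*Proof.* For rational $\mathcal P$, rational bases of the subspaces above can be computed from $\mathcal P$. By Theorem 5.1, such an algorithm would decide whether $\rho(\mathcal P)\le1$ for a finite set of rational matrices. Blondel and Tsitsiklis [2] proved that this is undecidable. ∎

We close with the two points that our methods leave open.

**Question 5.1.** Can the Poisson-like alternative in Theorem 2.1(1) occur? Does the criterion remain valid for sources without a moment generating function?
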